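\documentclass[11pt]{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\FOL}{\ensuremath{\mathcal{FL}}\xspace}
\newcommand{\FOk}[1]{\ensuremath{\mathcal{FL}^{#1}}\xspace}
\newcommand{\EPFOL}{\ensuremath{\mathcal{FL}^{-}}\xspace}
\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}\xspace}
\newcommand{\EL}{\ensuremath{\mathcal{EL}}\xspace}
\newcommand{\gM}{\mathcal{M}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\interp}[1]{|\!|#1|\!|}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\cmp}{\mathit{cmp}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\Ftwo}{\mathbb{F}_2}
\renewcommand{\phi}{\varphi}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{ex}[thm]{Example}

\title{Trading Variables for Brevity\\ in the Generation of Referring Expressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

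\begin{document}
\maketitle

\begin{abstract}
We consider the problem of generating a nearly shortest referring
expression for a single object. For the description logics \EL and \ALC
this is NP-hard even within an exponential factor, if the answer has to be
in the same language. We show that the difficulty disappears when the
answer may use more variables. Fix any relational vocabulary. Given a model
with $n$ elements and a target that can be described in first-order logic
with $k$ variables, we compute in time $n^{O(k)}$ a first-order description
with $4k+O(1)$ variables that is at most a constant times longer than the
shortest $k$-variable one. The constant depends on neither $k$ nor $n$. The
algorithm rests on a bound on size: a target that can be described with
quantifier rank $r$ can be described in length $O(r+\log n)$, without
sharing of subformulas. In particular, every target with a first-order
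description has one of length $O(n)$. Under standard complexity
assumptions, a constant factor cannot be achieved in polynomial time if
either the vocabulary or $k$ is unbounded.
\end{abstract}

\section{Generating brief referring expressions}

A referring expression (RE) singles out one object of a scene from all the
others. One of the oldest goals in the generation of referring expressions
(GRE) is \emph{Full Brevity}: the expression should be as short as
possible~\cite{Dale89}. This goal was soon found to be NP-hard, and was
largely replaced by heuristics~\cite{DR95}. The classical hardness comes
from choosing among many attributes. Once objects can be described through
their relations to other objects~\cite{Krahmer03,AKS08}, brevity is a
problem even for a small, fixed vocabulary.

Areces, Figueira and Gor\'in~\cite{AFG10} proposed to treat the logical
language as a parameter of GRE. They pointed out that this choice affects
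both the cost of generation and the length of the result, and asked for
tight bounds on the latter. Their algorithm for \EL runs in polynomial
time, but it returns a directed acyclic graph (DAG). The formula that this
graph stands for may be exponentially longer than necessary.

Later work has confirmed that length is the difficult parameter. Shortest
modal descriptions can be exponential in the size of the model~\cite{FG10},
and so can the shortest $k$-variable sentences that separate two
models~\cite{VS24}. Finding a shortest modal formula that distinguishes two
objects is NP-hard~\cite{MG23}. The efficient algorithms we know of control
other quantities, such as the worst-case size of the DAG~\cite{WMS22,FJV26}
or the nesting depth, which can be minimized exactly~\cite{MG23}. None of
them guarantees a formula whose length is close to the optimum.

In this article we obtain such a guarantee by paying for it in
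expressiveness. The vocabulary is fixed, as in~\cite{AFG10}, and the target
is a single object. For every $k$ we give a polynomial time algorithm whose
output is within a constant factor of the shortest first-order RE with $k$
variables. The output is a first-order formula with $4k+O(1)$ variables, so
a hearer can still evaluate it in polynomial time. The factor is the same
for all $k$. Already for $k=2$, the algorithm competes with every RE of \EL
and \ALC.

The idea is to refer by means of ordinals, as in \emph{``the fifth dog from
the left''}. A scene need not have a left and a right, but it always has
definable orderings. We show that if the target can be described with
quantifier rank $r$, then an ordering that isolates it can be defined in
length $O(r+1)$. Giving its position takes $O(\log n)$ more symbols. Thus
rank, which is easy to optimize for fixed $k$, controls length.

The construction uses several known ideas. Definable orderings of
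$k$-variable types are due to Abiteboul and Vianu~\cite{AV95} and to Dawar,
Lindell and Weinstein~\cite{DLW95}. Merging several uses of a subformula
into one is a classical device~\cite{FR79,Imm82}, which has been used to
compare nested finite sets~\cite[Ch.~10]{FlG06}. Positions in a linear order
have descriptions of logarithmic length, and Grohe and
Schweikardt~\cite{GS05} showed that on linear orders a fourth variable
saves exponentially over three. What we add is a bound that is linear in
the rank on all models, uniformly in the number of variables, together with
the approximation algorithm and its limits. We count all symbols, and not
only quantifiers as in~\cite{CFI24}.

We state the problem in \S\ref{sec:measure}. The orderings are defined in
\S\ref{sec:order} and turned into formulas in \S\ref{sec:formulas}. The
algorithm is given in \S\ref{sec:algorithm}. In \S\ref{sec:size} we answer
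the question of~\cite{AFG10} on worst-case length for first-order logic,
and in \S\ref{sec:limits} we show that the problem becomes hard when our
assumptions are dropped.

\section{Measuring length and expressive power}\label{sec:measure}

Fix a finite vocabulary of relation symbols, of any arities. Constants
hidden in $O(\cdot)$ depend on this vocabulary only. A scene is a finite
relational model $\gM=\tup{\Delta,\interp{\cdot}}$. We write $n=\#\Delta$
and assume $n\geq 3$. Logarithms are to base 2, and $[k]=\{1,\dots,k\}$.

\subsection{The languages and the problem}

As in~\cite{AFG10}, first-order logic \FOL is given by
\[
\top \mid x\neq y \mid R(\bar x)\mid \lnot\phi \mid \phi\land\phi'
\mid \exists x.\phi ,
\]
and \EPFOL is its fragment without $\lnot$. We use $=$, $\lor$, $\to$ and
$\forall$ as abbreviations. None of them duplicates a subformula. The
\emph{length} $|\phi|$ is the number of nodes of the syntax tree of $\phi$,
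so repeated subformulas are counted every time. The \emph{rank} of $\phi$
is the nesting depth of its quantifiers.

\FOk{k} is the set of formulas that use at most $k$ variable names, where a
name may be quantified many times. Such a formula can be evaluated bottom-up
in time $|\phi|\cdot n^{O(k)}$. The description logic \ALC is given by
$\top\mid p\mid\lnot\phi\mid\phi\land\phi'\mid\exists R.\phi$, and \EL is
\ALC without negation. The standard translation maps both into \FOk{2},
increasing the length by a constant factor.

An \emph{$\gL$-RE} for $u\in\Delta$ is a formula of $\gL$, in one free
variable, that is true of $u$ and of no other element. We study the
following problem.

\begin{center}\small
\begin{tabular}{ll}\hline
\multicolumn{2}{l}{\textsc{Approximate Brevity Problem}}\\ \hline
Input: & a model $\gM$, a target $u\in\Delta$ and a number $k\geq1$.\\
Output: & an \FOL-RE for $u$ that is at most a constant times longer\\
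 & than any \FOk{k}-RE for $u$. The answer $\bot$ is allowed only if\\
 & $u$ has no \FOk{k}-RE.\\ \hline
\end{tabular}
\end{center}

\subsection{Sameness up to a given rank}

In \S\ref{sec:size} and \S\ref{sec:limits} we use the
Ehrenfeucht--Fra\"iss\'e game. It is played on two copies of $\gM$, starting
with $u$ chosen in the first and $v$ in the second. In each round Spoiler
chooses an element in one copy and Duplicator answers in the other.
Duplicator survives as long as the chosen pairs form a partial isomorphism.
She can survive $r$ rounds iff $u$ and $v$ satisfy the same formulas of
rank at most $r$~\cite{EF95}. Taking a conjunction over the other elements,
we see that $u$ has an RE of rank at most $r$ iff Spoiler wins within $r$
rounds against every $v\neq u$.

\section{GRE via ordering the scene}\label{sec:order}

Fix a number $K>k$. We define total preorders
$\preceq_0,\preceq_1,\dots$ on $\Delta^K$. We write $\bar a\equiv_t\bar b$
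when $\bar a$ and $\bar b$ are tied in $\preceq_t$. We let
$\cmp_t(\bar a,\bar b)$ be $-1$, $0$ or $1$ according to whether $\bar a$
is below, tied with, or above $\bar b$. The tuple $\bar a[i\mapsto c]$ is
$\bar a$ with its $i$-th entry replaced by $c$.

To define $\preceq_0$, list the atoms $R(z_{i_1},\dots,z_{i_m})$, where $R$
is a relation symbol or equality and the indices are in $[K]$. Sort them
first by the symbol and then lexicographically by the indices. A tuple
gives each atom a truth value, and $\preceq_0$ compares the resulting bit
strings lexicographically.

Step $t\geq1$ works on the coordinate $i_t\in[K]$ with $i_t\equiv t\pmod K$.
Let
\[
V_t(\bar a)=\{\,\text{the $\equiv_{t-1}$-class of }\bar a[i_t\mapsto c]
\mid c\in\Delta\,\}.
\]
For distinct sets $S,T$ of $\equiv_{t-1}$-classes, put $S$ below $T$ if the
greatest class in their symmetric difference belongs to $T$. This is a
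linear order, since it compares the sets as binary numbers. Now $\preceq_t$
compares tuples by $\preceq_{t-1}$, and breaks ties by comparing their
sets $V_t$.

The coordinates are visited in a fixed cyclic order, whereas a formula may
reuse its variables in any order. The $K-k$ spare coordinates make up for
this: each sweep of $K$ steps accounts for $K-k$ nested quantifiers.

\begin{lem}\label{lem:sweep}
Let $\bar a\equiv_{hK}\bar b$ and let $\pi:[k]\to[K]$ be injective. Then
$\bar a\circ\pi$ and $\bar b\circ\pi$, read as assignments to
$x_1,\dots,x_k$, satisfy the same \FOk{k}-formulas of rank at most $h(K-k)$.
\end{lem}

\begin{proof}
We prove the following claim by induction on $t=hK+j$, where
$0\leq j\leq K$. Suppose that $\bar a\equiv_t\bar b$, and that $f$ of the
coordinates $1,\dots,j$ lie outside the range of the injection $\pi$. Then
$\bar a\circ\pi$ and $\bar b\circ\pi$ agree up to rank $h(K-k)+f$. For
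$j=K$ we have $f=K-k$, so the claims for $(h,K)$ and $(h+1,0)$ coincide.

For $t=0$ the claim holds by the definition of $\preceq_0$. Let $j\geq1$,
so that $i_t=j$. If $j$ is in the range of $\pi$, the claim follows from
$\bar a\equiv_{t-1}\bar b$, with the same $f$.

Suppose $j$ is not in the range. The tuples agree on atoms, so it is enough
to consider a formula $\exists x_m.\psi$ of rank at most $h(K-k)+f$. By
symmetry, assume that it holds of $\bar a\circ\pi$, with witness $c$. As
$V_t(\bar a)=V_t(\bar b)$, there is $d$ with
$\bar a[j\mapsto c]\equiv_{t-1}\bar b[j\mapsto d]$. Let $\pi'$ be $\pi$
modified to send $m$ to $j$. It is injective, and at least $f-1$ of the
coordinates $1,\dots,j-1$ lie outside its range. By induction $\psi$ holds
of $\bar b[j\mapsto d]\circ\pi'$. Hence $d$ is a witness for
$\bar b\circ\pi$.
\end{proof}

We compare two elements $a,b$ at step $t$ by comparing the tuples
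$(a,\dots,a)$ and $(b,\dots,b)$. We say that $u$ is \emph{alone} at step
$t$ if it is tied with no other element. Taking $K=2k$ and
$h=\lceil r/k\rceil$ in Lemma~\ref{lem:sweep} gives:
\begin{equation}\label{eq:alone}
\parbox{.82\textwidth}{if $u$ has an \FOk{k}-RE of rank $r$ and $K=2k$,
then $u$ is alone at some step $t\leq 2r+2k$.}
\end{equation}
Let $\pos_t(a)$ be the number of classes of elements strictly below $a$ at
step $t$. An element that is alone is identified by its position.

\section{GRE via ordinal descriptions}\label{sec:formulas}

We now express ``the element in position $j$ at step $t$'' by a formula. A
direct translation would be exponential in $t$, because each step consults
the previous one several times. We need each step to add only a constant
number of symbols, however large $K$ is.

Reserve three variables $o_{-1},o_0,o_1$, which will always denote three
distinct elements. A \emph{table} is a function $F:\Delta^2\to\{-1,0,1\}$.
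Let $\alpha$ be a formula with designated variables $x,y,e$, and fix values
for its other free variables. We say that $\alpha$ \emph{represents} $F$
if, for all $a,b\in\Delta$ and $v\in\{-1,0,1\}$, it holds at $x=a$, $y=b$,
$e=o_v$ exactly when $F(a,b)=v$. A \emph{rule} defines a table $F'$ from a
table $F$. It consists of three first-order formulas $\Phi_v(x,y)$, built
from equality and atoms $F(z,z')=v'$, where $\Phi_v$ expresses $F'(x,y)=v$.
The next lemma is the device of~\cite{FR79} in the form we need.

\begin{lem}\label{lem:once}
For every rule there are a finite set $W$ of auxiliary variables and a
formula $\Gamma[\cdot]$ with exactly one hole, such that the following
holds. If $\alpha$ has no free variable in $W$ and represents $F$, then
$\Gamma[\alpha]$ has no free variable in $W$ and represents $F'$, for the
same values of the other variables. The only variables of $\Gamma$ are
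$x,y,e$, the $o_v$, and those in $W$.
\end{lem}

\begin{proof}
Take new variables $x',y',e'$ and write
$\bigvee_v(e'=o_v\land\Phi_v(x',y'))$ in prenex form $Q\bar z.\theta$, with
$\bar z$ new. Let $(s_1,s'_1),\dots,(s_q,s'_q)$ be the pairs of variables to
which $F$ is applied in $\theta$. Take new variables $e_1,\dots,e_q$, and
obtain $\theta'$ from $\theta$ by replacing each atom $F(s_h,s'_h)=v$ with
$e_h=o_v$. Let $\Gamma[\alpha]$ be
\begin{multline*}
\exists x'y'e'.\Big(x'=x\land y'=y\land e'=e\land
Q\bar z\,\exists e_1\dots e_q.\Big(\theta'\land
\bigwedge_h\bigvee_v e_h=o_v\\
{}\land\forall xye.\big(\bigvee_h(x=s_h\land y=s'_h\land e=e_h)\to\alpha\big)
\Big)\Big),
\end{multline*}
and let $W$ consist of the new variables. The last two conjuncts hold
exactly when each $e_h$ is the code of $F(s_h,s'_h)$. For these values
$\theta'$ is equivalent to $\theta$.
\end{proof}

So applying a rule adds a constant to the length, and the same set $W$ can
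be used at every application. We need only four rules, and we let $W$ serve
all of them.

\begin{lem}\label{lem:order}
For all $K$ and $t$ there is a formula $\kappa_t(\bar x,\bar y,e)$, of
length $O(K+t)$ and with $2K+O(1)$ variables, that holds at $e=o_v$ exactly
when $\cmp_t(\bar x,\bar y)=v$. It does not depend on the model.
\end{lem}

\begin{proof}
Let $t=0$. There are too many atoms to list, so we quantify over them,
letting the pair $(x_i,y_i)$ stand for the index $i$. Put
\begin{align*}
P_i(p,q) &:= p=x_i\land q=y_i, & P&:=\textstyle\bigvee_{i\in[K]}P_i,\\
L_i(p,q,p',q') &:= \lnot P_i(p',q')\land(P_i(p,q)\lor L_{i+1}), &
L_{K+1}&:=\lnot\top .
\end{align*}
The formulas $P$ and $L_1$ have length $O(K)$. On pairs that satisfy $P$,
the formula $L_1$ says that the least index of $(p,q)$ is smaller than the
least index of $(p',q')$.

A \emph{difference} consists of an $m$-ary symbol $R$, possibly equality,
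and pairs $(p_1,q_1),\dots,(p_m,q_m)$ satisfying $P$, such that exactly one
of $R(\bar p)$ and $R(\bar q)$ holds. Order the differences by their
symbol, and then lexicographically using $L_1$. If an index in an atom is
replaced by the least index with the same pair, the truth values of the
atom at $\bar x$ and $\bar y$ are unchanged, and the atom does not move
later in the list. Hence the first atom on which $\bar x$ and $\bar y$
disagree uses only least indices, and it corresponds to the first
difference. So $\cmp_0$ is $0$ if there is no difference, $-1$ if
$R(\bar q)$ holds in the first difference, and $1$ otherwise. This is a
fixed first-order condition on $P$, $L_1$ and the vocabulary. Substituting
the formulas for $P$ and $L_1$ gives $\kappa_0$.

Let $t\geq1$ and $i=i_t$. Designate $x_i,y_i,e$, and fix the other entries
of $\bar x$ and $\bar y$. Then $\kappa_{t-1}$ represents the table
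\[
F(c,d)=\cmp_{t-1}(\bar x[i\mapsto c],\bar y[i\mapsto d]).
\]
A set $S$ is below a set $T$ iff there is a class in $T\setminus S$ such
that all greater classes of $S$ are in $T$. Therefore $V_t(\bar x)$ is
below $V_t(\bar y)$ iff
\[
\exists d\,\forall c.\big(F(c,d)=-1\ \lor\
(F(c,d)=1\land\exists d'.F(c,d')=0)\big).
\]
The opposite comparison is symmetric, and the sets are equal if neither
holds. Now $\cmp_t(\bar x,\bar y)$ is $F(x_i,y_i)$ if this is nonzero, and
is the outcome of comparing the two sets otherwise. This is a rule, and it
is the same for all $K$ and $t$. We let $\kappa_t=\Gamma[\kappa_{t-1}]$, with
$\Gamma$ given by Lemma~\ref{lem:once}.
\end{proof}

\begin{lem}\label{lem:position}
For all $K,t,j$ there is a formula $\omega_{K,t,j}(y)$, of length
$O(K+t+\log(j+1))$ and with $2K+O(1)$ variables, that holds in every model
exactly of the elements $a$ with $\pos_t(a)=j$.
\end{lem}

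\begin{proof}
Take two further variables $x,y$. The formula
$\exists\bar x\bar y.(\bigwedge_i(x_i=x\land y_i=y)\land\kappa_t)$
represents the table that compares elements. For $m\geq1$, let $G_m(a,b)$
mean $\pos_t(b)-\pos_t(a)\geq m$, and regard $G_m$ as a table with values
$0$ and $1$. One rule gives $G_1$, which says that $a$ is below $b$. Two
more rules are
\begin{align*}
G_{2m}(a,b)&\iff\exists c.(G_m(a,c)\land G_m(c,b)),\\
G_{2m-1}(a,b)&\iff\forall c.(G_m(a,c)\lor G_m(c,b)).
\end{align*}
To check them, let $\delta=\pos_t(b)-\pos_t(a)$. Every $c$ splits $\delta$
into two summands. The occupied positions form an interval, so some $c$
splits it into $\lfloor\delta/2\rfloor$ and $\lceil\delta/2\rceil$. Thus
both summands can be made at least $m$ iff $\delta\geq2m$, and both can be
made at most $m-1$ iff $\delta\leq2m-2$.

For $m\geq2$ we therefore get $G_m$ from $G_{\lceil m/2\rceil}$ by one
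rule. After $1+\lceil\log m\rceil$ applications of Lemma~\ref{lem:once} we
have a formula $\gamma_m$ that represents $G_m$. Since position $0$ is
occupied, $\pos_t(y)\geq m$ iff $\exists x.G_m(x,y)$. Let $\omega_{K,t,j}$ be
\[
\exists o_{-1}o_0o_1e.\Big(\bigwedge_{v<v'}o_v\neq o_{v'}\land e=o_1\land
(\exists x.\gamma_j)\land\lnot\exists x.\gamma_{j+1}\Big),
\]
leaving out the conjunct with $\gamma_j$ when $j=0$.
\end{proof}

\begin{thm}\label{thm:size}
Fix the vocabulary. If an element of an $n$-element model has an
\FOk{k}-RE of rank $r$, then it has an \FOL-RE with $4k+O(1)$ variables and
length $O(r+\log n)$. The constants do not depend on $k$.
\end{thm}

\begin{proof}
A formula of rank $r$ with one free variable can be written with $r+1$
variables, by naming each bound variable after its nesting depth. So we may
assume $k\leq r+1$. Let $K=2k$. By~\eqref{eq:alone}, the element $u$ is
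alone at a step $t\leq4r+2$. Then $\omega_{K,t,j}$ is an RE for $u$, where
$j=\pos_t(u)<n$.
\end{proof}

This also deals with the gap between DAGs and formulas noted
in~\cite{AFG10}. An \ALC-RE given as a DAG with $D$ nodes has rank at most
$D$. It can therefore be replaced by an ordinary first-order formula of
length $O(D+\log n)$ with a bounded number of variables.

\section{Combining ordinals with search}\label{sec:algorithm}

The rank of a formula is at most its length. So an ordinal description is
within a constant factor of any \FOk{k}-RE of length at least $\log n$.
There are few enough shorter formulas to try them all.
Algorithm~\ref{alg:brief} puts the two methods together.

\begin{algorithm}[ht]\small
\caption{Computing a nearly shortest RE}\label{alg:brief}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{a model $\gM$ with $n$ elements, a target $u$, a number $k$}
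\Output{an \FOL-RE for $u$, or $\bot$}
\BlankLine
\ForEach{$\phi\in\FOk{k}$ with $|\phi|\leq\log n$, shortest first}{
  \If{$\phi$ is an RE for $u$}{\Return{$\phi$}}
}
$A:=\emptyset$\;
\For{$K=2,4,\dots,2k$}{
  compute $\preceq_t$ on $\Delta^K$ for $t=0,\dots,Kn^K$\;
  \If{$u$ is alone at one of these steps}{
    let $t$ be the first such step\;
    add $\omega_{K,t,j}$ to $A$, where $j=\pos_t(u)$\;
  }
}
\Return{a shortest member of $A$, or $\bot$ if $A=\emptyset$}
\end{algorithm}

\begin{thm}\label{thm:main}
For every fixed vocabulary there are constants $C$ and $c$ such that the
following holds for all $\gM$, $u$ and $k$. Algorithm~\ref{alg:brief} runs
in time $n^{O(k)}$. If $u$ has an \FOk{k}-RE of length $s$, it returns an
\FOk{4k+c}-RE for $u$ of length at most $Cs$.
\end{thm}

\begin{proof}
A node of a formula of \FOk{k} has one of $(2k)^{O(1)}$ labels. The first
loop therefore tries $n^{O(1+\log k)}$ formulas, each in time $n^{O(k)}$.
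Each preorder is computed by sorting $n^K$ tuples, and each formula
$\omega_{K,t,j}$ can be written in time polynomial in its length. This
gives the time bound.

Any formula returned is an RE for $u$ with at most $4k+O(1)$ variables. If
the first loop succeeds, it returns a shortest \FOk{k}-RE. Otherwise
$s>\log n$. Let $r\leq s$ be the rank of the given RE, let
$k'=\min(k,r+1)$, and consider the iteration with $K=2k'$.
By~\eqref{eq:alone}, $u$ is alone at some step $t\leq4r+2$. If a whole sweep
of $K$ steps splits no class, the preorder never changes again. There are at
most $n^K$ classes, so the first step at which $u$ is alone is also at most
$Kn^K$. The algorithm finds this step, and by Lemma~\ref{lem:position} it
adds to $A$ a formula of length $O(r+\log n)=O(s)$.
\end{proof}

With $k=2$ we get a polynomial time algorithm whose output has a bounded
number of variables, and is within a constant factor of the shortest RE in
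\ALC or any of its fragments. One can also save variables by taking $K=k+1$
in Lemma~\ref{lem:sweep}. The same proof then gives $2k+O(1)$ variables and
a factor $O(k)$.

\begin{ex}
Let $\Delta=[n]$ and let $R$ be the order $<$. On this model the \EL
algorithm of~\cite{AFG10} may describe the element $1$ in exponential
length, while the shortest \EL-RE is linear. The equivalences in the proof
of Lemma~\ref{lem:position} give every element an \FOk{3}-RE of rank
$O(\log n)$. So for $k=3$, Algorithm~\ref{alg:brief} describes every
element in length $O(\log n)$.
\end{ex}

\section{On the length of first-order descriptions}\label{sec:size}

By Theorem~\ref{thm:size}, if $r$ is the least rank of an RE for $u$, then
the shortest \FOL-RE for $u$ has length between $r$ and $O(r+\log n)$. A
term depending on $n$ is unavoidable.

\begin{ex}
Let $\Delta$ be the result of applying the power set operation $h$ times to
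$\emptyset$, and let $R$ relate each set to its members. The formulas
\[
\phi_a=\bigwedge_{b\in a}\exists R.\phi_b\ \land\
\lnot\exists R.\lnot\bigvee_{b\in a}\phi_b
\]
are \ALC-REs of rank at most $h$, while $n$ is a tower of exponentials in
$h$. Up to renaming of variables there are $2^{O(s\log s)}$ formulas of
length at most $s$. So most elements need length
$\Omega(\log n/\log\log n)$. For any fixed number of variables there are
only exponentially many such formulas, and the bound becomes
$\Omega(\log n)$.
\end{ex}

The upper bound stated in~\cite{AFG10} for \FOL and \EPFOL is
$O(\#\Delta+\#\interp{\cdot})$, where $\#\interp{\cdot}$ is the total size
of the relations. For \FOL we can remove the second term, whatever the
arities. For \EPFOL that bound leaves out the inequality atoms, and we show
that quadratically many of them can be needed.

\begin{thm}\label{thm:worst}
Fix the vocabulary. Every element of an $n$-element model that has an
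\FOL-RE has one of length $O(n)$. If the vocabulary has a binary symbol,
there are arbitrarily large models with $O(n)$ related pairs and a target
whose shortest \FOL-RE has length $\Omega(n)$ and whose shortest \EPFOL-RE
has length $\Omega(n^2)$.
\end{thm}

\begin{proof}
An element $u$ with an RE is fixed by all automorphisms. Take a variable
for each element, form the conjunction of all true atoms and negated atoms,
and quantify existentially all variables but that of $u$. This formula
defines the orbit of $u$, so it is an RE of rank $n-1$. Now apply
Theorem~\ref{thm:size}.

For the lower bounds take two disjoint stars, in which $u$ points to $m+1$
leaves and $v$ points to $m$ leaves. Then $n=2m+3$, and having $m+1$
distinct successors is an \EPFOL-RE for $u$. Duplicator survives $m$ rounds
from $(u,v)$ by always answering in the other star. So every RE for $u$ has
rank greater than $m$.

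Take an \EPFOL-RE for $u$, rename its variables apart, and choose values for
them that witness its truth at $u$. Consider the graph on the variables
sent to leaves of $u$, with an edge for each inequality atom between them.
Suppose that it can be properly coloured with $m$ colours. Send these
variables to the leaves of $v$ according to their colours, exchange $u$ and
$v$, and map the leaves of $v$ injectively to leaves of $u$. All atoms stay
true, so the formula holds of $v$, a contradiction. The graph thus needs at
least $m+1$ colours. An optimal colouring has an edge between any two
colour classes, so there are at least $\binom{m+1}{2}$ edges.
\end{proof}

The method also applies when one scene has to be told apart from another.
This is the setting of~\cite{VS24}, where keeping to $k$ variables can cost
exponential length.

\begin{thm}\label{thm:two}
Fix the vocabulary. If two models with at most $n$ elements each disagree
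on an \FOk{k}-sentence of rank $r$, then they disagree on a sentence with
$O(k)$ variables and length $O(r+k^2\log n)$.
\end{thm}

\begin{proof}
Let $K=2k$ and $T=K\lceil r/k\rceil$. Define the preorders on the
$K$-tuples of both models together, taking the element $c$ in
$V_t(\bar a)$ from the model of $\bar a$. Within each model they are the
same as before, and the proof of Lemma~\ref{lem:sweep} is unchanged. The
\emph{$t$-position} of a tuple is the number of $\equiv_t$-classes of
tuples \emph{of its own model} that lie below it. It is less than $n^K$.

We can define $t$-positions as in Lemmas~\ref{lem:once}
and~\ref{lem:position}, using tables on $\Delta^K$ instead of $\Delta$.
Each variable that ranges over the arguments of a table becomes a
$K$-tuple of variables. Each rule then adds $O(K)$ symbols, and
$O(K\log n)$ applications suffice, starting from $\kappa_t$. So for
$1\leq t\leq T$ and $j,j'<n^K$, each of the following sentences has $O(k)$
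variables and length $O(r+k^2\log n)$:
\begin{enumerate}
\item some tuple of $0$-position $j$ satisfies a given atom;
\item some tuple of $t$-position $j$ has $(t-1)$-position $j'$;
\item for some tuple $\bar a$ of $t$-position $j$ and some $c$, the tuple
$\bar a[i_t\mapsto c]$ has $(t-1)$-position $j'$.
\end{enumerate}
Suppose that the models agree on all of them. We claim that tuples $\bar a$
and $\bar b$ from different models with the same $t$-position satisfy
$\bar a\equiv_t\bar b$, for all $t\leq T$. Within one model, each of the
three properties of a tuple depends only on its class. So for $t=0$ the
claim follows from~(1). For $t\geq1$, by the induction hypothesis,
(2)~gives $\bar a\equiv_{t-1}\bar b$ and (3)~gives
$V_t(\bar a)=V_t(\bar b)$. Both models have a tuple of $T$-position $0$. By
Lemma~\ref{lem:sweep} they then agree on all \FOk{k}-sentences of rank $r$,
a contradiction.
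\end{proof}

\section{On the limits of approximation}\label{sec:limits}

Theorem~\ref{thm:main} fixes the vocabulary, lets the output use a richer
language, and is polynomial only for bounded $k$. We examine these
restrictions in turn.

\subsection{Growing vocabularies}

Here the classical reduction from Set Cover~\cite{DR95} applies to all of
\FOL. Take an object for each point of the instance, a unary symbol for
each set, and an extra target $u$ that belongs to no set. A cover of size
$d$ gives an \FOk{1}-RE of length at most $3d$. Conversely, an RE for $u$
must mention, for each other object $v$, a set containing $v$. Otherwise
exchanging $u$ and $v$ would preserve all the symbols it mentions. Set
Cover is NP-hard to approximate within any constant factor~\cite{RS97}, so
the same is true of our problem when the vocabulary is part of the input.

\subsection{Staying in the same language}

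Martens and Groote~\cite{MG23} reduce satisfiability to the exact
minimization of modal formulas. Stacking copies of a reduction of this kind
produces an exponential gap.

\begin{thm}\label{thm:same}
Let $\gL$ be \EL or \ALC, over two unary and two binary symbols, and let
$0<\varepsilon<1$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial time
algorithm returns, for each target that has an $\gL$-RE, an $\gL$-RE whose
length is within a factor $2^{n^{1-\varepsilon}}$ of the shortest. This
holds even if the formula may be returned as a DAG.
\end{thm}

\begin{proof}
Let $\Psi$ be a CNF with $m$ variables and nonempty clauses
$C_1,\dots,C_\ell$, and let $C_0$ be the empty clause. We build pairs
$(u_h,v_h)$ for $h=0,\dots,H$. The symbol $p$ holds only of $u_0$, and $q$
only of $u_H$ and $v_H$. The target is $u_H$.

For each $h\geq1$ and $0\leq j\leq\ell$, add a layered deterministic
automaton with start state $s_{h,j}$. It reads a word $w\in\{0,1\}^m$ along
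the relations $R_0$ and $R_1$, and ends in $v_{h-1}$ if $w$ satisfies
$C_j$, and in $u_{h-1}$ otherwise. Two states per layer suffice. The
$R_0$-successors of $u_h$ are all the $s_{h,j}$, and those of $v_h$ are the
$s_{h,j}$ with $j\geq1$. Neither has $R_1$-successors. Thus
$n=O(\ell mH)$.

Write $\exists w.\phi$ for $\exists R_{w_1}\dots\exists R_{w_m}.\phi$. Let
$\phi$ be true of $u_{h-1}$ and false of $v_{h-1}$, and let $U$ be a set of
words such that each of $C_1,\dots,C_\ell$ is satisfied by a word of $U$.
Then $\exists R_0.\bigwedge_{w\in U}\exists w.\phi$ is true of $u_h$ and
false of $v_h$. Starting from $p$ and adding the conjunct $q$ at the end,
we get an \EL-RE for $u_H$. If $\Psi$ is satisfiable, one word suffices and
the length is $O(mH)$.

Suppose that $\Psi$ is unsatisfiable. An \ALC-formula that distinguishes
$u_h$ from $v_h$, for $h\geq1$, has a subformula $\exists R_0.\psi$ with
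$\psi$ true of $s_{h,0}$ and false of every other $s_{h,j}$. Fix $j\geq1$.
If a formula distinguishes two non-final states, so does one of its
outermost modal subformulas $\exists R_b.\psi'$, and then $\psi'$
distinguishes their $R_b$-successors. Applying this $m$ times, we find in
$\psi$ a chain of modalities that spells a word $w$ and ends in a
subformula distinguishing the elements reached by $w$ from $s_{h,0}$ and
$s_{h,j}$. These must be $u_{h-1}$ and $v_{h-1}$, so $w$ satisfies $C_j$.
No word satisfies all the clauses, so at least two words arise as $j$
varies. They give two disjoint subformulas that distinguish $u_{h-1}$ from
$v_{h-1}$. By induction, every \ALC-RE for $u_H$ has length at least $2^H$.

Choose $H$ polynomial in $\ell m$, and large enough that
$n^{1-\varepsilon}\leq H/2$ and the length $O(mH)$ above is less than
$2^{H/2}$. The output of the supposed algorithm is then shorter than $2^H$
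iff $\Psi$ is satisfiable. Its length can be computed from a DAG in
polynomial time.
\end{proof}

On these models Algorithm~\ref{alg:brief}, with $k=2$, returns an RE of
length $O(mH+\log n)$ whether $\Psi$ is satisfiable or not.

\subsection{Unboundedly many variables}

Finally, we try to compete with all of \FOL. Let
$a_0,a_1,\dots,a_\ell\in\Ftwo^m$, with $a_0$ nonzero and in the span of the
others. Let $d$ be the least number of vectors among $a_1,\dots,a_\ell$
whose sum is $a_0$. Finding $d$ is the binary Nearest Codeword Problem,
written in terms of a parity check matrix. For any $\varepsilon>0$, the
value $d$ cannot be approximated in polynomial time within a factor
$2^{(\log I)^{1/2-\varepsilon}}$, where $I$ is the size of the instance,
unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$
\cite{ABSS97}. We encode this problem using parity constraints, in the
manner of Cai, F\"urer and Immerman~\cite{CFI92}.

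\begin{thm}\label{thm:full}
Let the vocabulary have two binary symbols. Unless
$\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$, no
polynomial time algorithm returns, for each target that has an \FOL-RE, an
\FOL-RE within a factor $2^{(\log n)^{1/3}}$ of the shortest.
\end{thm}

\begin{proof}
It is enough to build in polynomial time a model and a target whose
shortest RE has length between $d$ and $O(d\log n)$.

\emph{The model.} Let $N=\ell m$, and divide $[N]$ into $\ell$ consecutive
\emph{blocks} of length $m$. Let $\hat a_i\in\Ftwo^N$ consist of a copy of
$a_i$ in each block. We use unknowns $\xi_p$ for $p\in[N]$, and $y_{i,p}$
for $0\leq i\leq\ell$ and $0\leq p\leq N$. \emph{Column} $i$ consists of
the constraints
\[
y_{i,0}=0,\qquad y_{i,p}=y_{i,p-1}+\hat a_i(p)\,\xi_p\quad(p\in[N]),
\qquad y_{i,N}=0,
\]
except that the last constraint of column $0$ allows both values of
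$y_{0,N}$. The middle constraint for $p$ always has the three unknowns
shown, and it belongs to the block of $p$.

An element of the model is a constraint together with an assignment to its
unknowns that satisfies it. One relation holds between two elements when
they agree on their common unknowns. The other is a total preorder whose
classes are the constraints. Let $u$ and $v$ be the elements of the last
constraint of column $0$ with values $0$ and $1$. The target is $u$.

\emph{Upper bound.} By the equivalences in the proof of
Lemma~\ref{lem:position}, each class of the preorder is definable with rank
$O(\log n)$. So Spoiler wins in $O(\log n)$ further rounds whenever
elements of different constraints are paired. It remains to consider the
game from $(u,v)$ in which Duplicator respects the constraints.

Spoiler always chooses all-zero assignments in the first copy. These agree
with each other and with $u$, so Duplicator's answers must agree with each
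other and with $v$. Let $S$ consist of $0$ and $d$ other columns, with
$\sum_{i\in S}a_i=0$. In $d+1$ rounds Spoiler can make her commit to the
values $y_{i,p}$ for $i\in S$, and hence to
$\sigma(p)=\sum_{i\in S}y_{i,p}$. The first and last constraints force
$\sigma(0)=0$ and $\sigma(N)=1$. By binary search he finds $p$ with
$\sigma(p-1)\neq\sigma(p)$. He then plays the constraints for $p$ in the
columns of $S$. They share $\xi_p$, and their sum says
$\sigma(p)=\sigma(p-1)$, so Duplicator loses. Thus $u$ has an RE of rank
$O(d\log n)$. By Theorem~\ref{thm:size} it has one of length $O(d\log n)$.

\emph{Lower bound.} We show that Duplicator survives $d-1$ rounds from
$(u,v)$. A vector $\xi\in\Ftwo^N$ determines an assignment $\alpha$ to all
unknowns by $\alpha(y_{i,p})=\sum_{p'\leq p}\hat a_i(p')\xi_{p'}$. Let $S$
now consist of $0$ and the columns played so far. Duplicator maintains a
vector $\xi$ such that
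\[
\alpha(y_{0,N})=1,\qquad
\alpha(y_{i,N})=0\ \text{ for } i\in S\setminus\{0\},
\]
and such that the two elements of each chosen pair lie in the same
constraint and differ by $\alpha$. Adding $\alpha$ is then an automorphism
of the submodel formed by the columns in $S$, so the chosen pairs form a
partial isomorphism. An initial $\xi$ exists because $a_0\neq0$.

If Spoiler plays in a column $i$ that is in $S$ or has $\alpha(y_{i,N})=0$,
she answers by adding $\alpha$. Otherwise $a_i$ is not in the span of
$\{a_j\mid j\in S\}$. Indeed, suppose $a_i=\sum_{j\in S'}a_j$ with
$S'\subseteq S$. Then $\sum_{j\in S'}\alpha(y_{j,N})=\alpha(y_{i,N})=1$, so
$0\in S'$. This writes $a_0$ as a sum of at most $d-1$ of the other
vectors, which is impossible.

Hence some $\eta\in\Ftwo^m$ is orthogonal to all $a_j$ with $j\in S$, but
not to $a_i$. Since $d\leq\ell$, some block contains no earlier move.
Duplicator adds $\eta$ to $\xi$ in that block. This makes
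$\alpha(y_{i,N})=0$. In the columns of $S$, it does not change $\alpha$ on
any constraint outside the block. She can now answer by adding the new
$\alpha$. It follows that every RE for $u$ has rank, and so length, at
least $d$.
\end{proof}

\section{Conclusions}

The choice of a language for GRE is usually seen as a compromise in which
more expressiveness makes generation harder. For brevity, we have found
that it can make generation much easier. Over a fixed vocabulary, the
length of the shortest \ALC description of an object is NP-hard to
approximate within an exponential factor, yet it can be matched up to a
constant factor by a first-order formula with a bounded number of
variables. More generally, one can match the shortest $k$-variable
description, up to constant factors in both length and variables, in time
$n^{O(k)}$.

Our results concern content determination. We have not optimized the
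constants, and the orderings we define are not ones that a human hearer
would find natural. It would be interesting to know how much of the
guarantee survives with orderings that have a simple realization. We also
leave open the least number of variables needed to compete with \ALC, and
the case of plural targets. For a target set $T$, a disjunction of ordinal
descriptions loses a further factor of $\#T$.

\begin{thebibliography}{99}\small

\bibitem{AV95} S.~Abiteboul and V.~Vianu. Computing with first-order logic.
\emph{J. Comput. Syst. Sci.} 50(2), 1995.

\bibitem{AFG10} C.~Areces, S.~Figueira and D.~Gor\'in. The question of
expressiveness in the generation of referring expressions.
arXiv:1006.4621, 2010.

\bibitem{AKS08} C.~Areces, A.~Koller and K.~Striegnitz. Referring
expressions as formulas of description logic. In \emph{INLG}, 2008.

\bibitem{ABSS97} S.~Arora, L.~Babai, J.~Stern and Z.~Sweedyk. The hardness
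of approximate optima in lattices, codes, and systems of linear equations.
\emph{J. Comput. Syst. Sci.} 54(2), 1997.

\bibitem{CFI92} J.-Y.~Cai, M.~F\"urer and N.~Immerman. An optimal lower
bound on the number of variables for graph identification.
\emph{Combinatorica} 12(4), 1992.

\bibitem{CFI24} M.~Carmosino, R.~Fagin, N.~Immerman, P.~Kolaitis,
J.~Lenchner, R.~Sengupta and R.~Williams. Parallel play saves quantifiers.
arXiv:2402.10293, 2024.

\bibitem{Dale89} R.~Dale. Cooking up referring expressions. In \emph{ACL},
1989.

\bibitem{DR95} R.~Dale and E.~Reiter. Computational interpretations of the
Gricean maxims in the generation of referring expressions.
\emph{Cognitive Science} 19(2), 1995.

\bibitem{DLW95} A.~Dawar, S.~Lindell and S.~Weinstein. Infinitary logic and
inductive definability over finite structures. \emph{Inf. Comput.} 119(2),
1995.

\bibitem{EF95} H.-D.~Ebbinghaus and J.~Flum. \emph{Finite Model Theory}.
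Springer, 1995.

\bibitem{FR79} J.~Ferrante and C.~Rackoff. \emph{The Computational
Complexity of Logical Theories}. Springer, 1979.

\bibitem{FG10} S.~Figueira and D.~Gor\'in. On the size of shortest modal
descriptions. In \emph{Advances in Modal Logic} 8, 2010.

\bibitem{FlG06} J.~Flum and M.~Grohe. \emph{Parameterized Complexity
Theory}. Springer, 2006.

\bibitem{FJV26} M.~Funk, J.~C.~Jung and T.~Voellmer. Bounded fitting for
expressive description logics. arXiv:2605.07452, 2026.

\bibitem{GS05} M.~Grohe and N.~Schweikardt. The succinctness of first-order
logic on linear orders. \emph{Log. Methods Comput. Sci.} 1(1), 2005.

\bibitem{Imm82} N.~Immerman. Upper and lower bounds for first order
expressibility. \emph{J. Comput. Syst. Sci.} 25(1), 1982.

\bibitem{Krahmer03} E.~Krahmer, S.~van Erk and A.~Verleg. Graph-based
generation of referring expressions. \emph{Computational Linguistics}
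29(1), 2003.

\bibitem{MG23} J.~Martens and J.~F.~Groote. Computing minimal
distinguishing Hennessy-Milner formulas is NP-hard, but variants are
tractable. In \emph{CONCUR}, 2023. arXiv:2307.05265.

\bibitem{RS97} R.~Raz and S.~Safra. A sub-constant error-probability
low-degree test, and a sub-constant error-probability PCP characterization
of NP. In \emph{STOC}, 1997.

\bibitem{VS24} H.~Vinall-Smeeth. From quantifier depth to quantifier
number: separating structures with $k$ variables. In \emph{LICS}, 2024.
arXiv:2311.15885.

\bibitem{WMS22} T.~Wi{\ss}mann, S.~Milius and L.~Schr\"oder.
Quasilinear-time computation of generic modal witnesses for behavioural
inequivalence. arXiv:2203.11175, 2022.

\end{thebibliography}

\end{document}
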